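# On Sure Screening by the Two-Source SAM Filter: A Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang (2015, Theorem 3.1) stated a sure screening property and a local expansion for the SAM beamformer index with a thresholded covariance estimator. The setting has two separated sources, spatially white noise, $n$ sensors and $J\gg n^2\log n$ time instants. We give a short proof of a corrected form of this theorem, under weaker moment and mixing conditions. One elementary matrix comparison approximates the index by an explicit rational function at all locations simultaneously, and every conclusion is read off from that function. The printed theorem is false as it stands, and we make three corrections. The expansion needs a sampling remainder. The exclusion of false locations needs a uniform condition on the lead field, and it needs a threshold that stays above the noise level. Counterexamples show that none of the three can be omitted.

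*Keywords:* MEG neuroimaging, beamforming, sure screening, relative perturbation bounds

## 1. Introduction

Consider an array of $n$ sensors recording

$$\mathbf Y(t_j)=\mathbf x_1\beta_1(t_j)+\mathbf x_2\beta_2(t_j)+\varepsilon(t_j),\qquad 1\le j\le J,\tag{1}$$

where $\beta_1,\beta_2$ are latent sources at unknown locations $r_1,r_2$, the vectors $\mathbf x_1,\mathbf x_2$ are their lead fields, and $\varepsilon$ is noise. Synthetic aperture magnetometry (SAM; Robinson and Vrba, 1998) assigns an activity index to each candidate location and keeps the locations with a large index. The screening question, in the spirit of Fan and Lv (2008), is whether this keeps the locations close to the sources and discards the distant ones.

For a known covariance matrix, the SAM index with one source has an exact expression (Höltershinken et al., 2024), and so does the related Capon spectrum with two sources (Sakamoto and Nishimura, 2020). Beamformers built on the thresholded covariance estimator of Bickel and Levina (2008) were analysed by Zhang et al. (2014) and Zhang and Liu (2015). The closest work is Zhang (2015), called the source paper below, whose manuscript numbering we follow. It contains the only earlier argument for the screening theorem that we know. That argument imports a convergence theorem for thresholded precision matrices, estimates the index separately in three kinds of region, and rests on five lemmas. Their proofs are in a supplement, which we have not seen.

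Our proof removes the noise from the plane spanned by $\mathbf x_1$ and $\mathbf x_2$. The resulting covariance matrix can be inverted by inspection. Both this modification and the sampling error are small *relative* perturbations, so one comparison lemma handles them together. The only probability needed is a variance bound. The ingredients are classical. The approximate inverse is familiar from high signal-to-noise analyses of Capon's method (e.g., Stoica et al., 1995), and the lemma is an elementary instance of relative perturbation theory (e.g., Demmel and Veselić, 1992).

The printed theorem cannot be proved literally, because it has counterexamples. We prove both of its inclusions and its expansion after three corrections, which are listed in Remark 3.2.

Section 2 defines the filter and Section 3 states the results. The counterexamples are in Section 4, and Section 5 concludes. The Appendix contains the proofs of the results in Section 3.

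## 2. Methodology

### 2.1. Estimation of the sensor covariance

All limits are taken as $n\to\infty$ with $J=J(n)$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letter $K$ denotes constants independent of $n$.

**Condition (B1):** The processes $\beta_1,\beta_2,\varepsilon$ are stationary, centred and mutually uncorrelated, and $\mathrm{cov}(\varepsilon(t))=\sigma_0^2I$. The powers $\gamma_k=\mathrm{var}(\beta_k(t))$ and the noise level $\sigma_0^2$ lie in a fixed compact subinterval of $(0,\infty)$.

With $X=(\mathbf x_1,\mathbf x_2)$ and $\Gamma=\mathrm{diag}(\gamma_1,\gamma_2)$, the sensor covariance is then

$$C=X\Gamma X^T+\sigma_0^2I.$$

Let $\hat C$ be the sample covariance, centred at the sample mean $\bar{\mathbf Y}$ and with divisor $J$. Setting to zero its entries of modulus less than $\tau=A\sqrt{\log(n)/J}$ gives $\hat C(\tau)$. Here $A\ge0$ is a constant or, more generally, $A=O_p(1)$. Put

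$$\nu_n=n\sqrt{\log(n)/J}.$$

### 2.2. SAM index

Each location $r$ in the region of interest $\Omega$ has an $n\times3$ lead field matrix $l(r)$. Its scaled lead field vectors are $\mathbf x(r,\eta)=\sqrt n\,l(r)\eta/\|l(r)\eta\|$, for orientations $\eta$ with $l(r)\eta\neq0$. Let $\Phi$ be the set of all these vectors. The model is scaled in the same way, so that $\|\mathbf x_1\|^2=\|\mathbf x_2\|^2=n$.

For a positive definite matrix $M$ and $\mathbf x\ne0$, put

$$Q_M(\mathbf x)=\frac{\mathbf x^TM^{-1}\mathbf x}{\|M^{-1}\mathbf x\|^2}.$$

Let $\hat{\mathbf x}(r)$ be a scaled lead field vector at $r$ that maximizes $Q_{\hat C(\tau)}$. The index and the selected set are

$$\mathrm{SAM}(r)=Q_{\hat C(\tau)}(\hat{\mathbf x}(r)),\qquad D_n=\{r\in\Omega:\mathrm{SAM}(r)\ge\hat\sigma_0^2(1+h_n)\},$$

where $\hat\sigma_0^2$ estimates $\sigma_0^2$ and $h_n>0$ may be random. Under our assumptions $\hat C(\tau)$ is positive definite with probability tending to one, so the definitions off that event do not matter.

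## 3. Filter theory

### 3.1. Reparametrization

We keep the notation of the source paper. Let $\rho(\mathbf x,\mathbf y)=\mathbf x^T\mathbf y/n$, $\rho_{12}=\rho(\mathbf x_1,\mathbf x_2)$ and $\psi_n=n(1-\rho_{12}^2)$, which we assume positive. For $\|\mathbf x\|^2=n$ and $\{k,m\}=\{1,2\}$, let

$$\zeta_n(\mathbf x|k)=n\{1-\rho(\mathbf x,\mathbf x_k)^2\},\qquad \delta_n(\mathbf x|km)=n\{\rho(\mathbf x,\mathbf x_m)-\rho(\mathbf x,\mathbf x_k)\rho_{12}\}.$$

We also write $\zeta_n(\mathbf x)=\min_k\zeta_n(\mathbf x|k)$.

Every vector has a unique representation

$$\mathbf x=u_1\mathbf x_1+u_2\mathbf x_2+\mathbf z,\qquad \mathbf z\perp\mathbf x_1,\mathbf x_2.$$

Put $\kappa=\kappa_n(\mathbf x)=\|\mathbf z\|^2$. The three terms of $\mathbf x=(u_1+\rho_{12}u_2)\mathbf x_1+u_2(\mathbf x_2-\rho_{12}\mathbf x_1)+\mathbf z$ are orthogonal, and $\|\mathbf x_2-\rho_{12}\mathbf x_1\|^2=\psi_n$. Hence, when $\|\mathbf x\|^2=n$,

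$$\rho(\mathbf x,\mathbf x_1)=u_1+\rho_{12}u_2,\qquad \zeta_n(\mathbf x|1)=\psi_nu_2^2+\kappa,\qquad \delta_n(\mathbf x|12)=\psi_nu_2,\tag{2}$$

and likewise with the indices exchanged. In particular,

$$\psi_n\zeta_n(\mathbf x|k)-\delta_n(\mathbf x|km)^2=\psi_n\kappa.\tag{3}$$

So the two adjusted distances $\kappa_n(\mathbf x|12)$ and $\kappa_n(\mathbf x|21)$ of the source paper both equal $\kappa$, the squared distance from $\mathbf x$ to the source plane.

### 3.2. Convergence of the covariance estimator

Let $\alpha(k)$ be the supremum of $|P(G\cap H)-P(G)P(H)|$ over all $j$, all $G\in\sigma(\mathbf Y(t_i):i\le j)$ and all $H\in\sigma(\mathbf Y(t_i):i\ge j+k)$.

**Condition (B2):** The quantities $\max_{i,j}E\,Y_i(t_j)^8$ and $\sum_{k\ge1}\alpha(k)^{1/2}$ are bounded uniformly in $n$.

**Proposition 3.1.** *Under (B1) and (B2), $\|\hat C-C\|_F=O_p(n/\sqrt J)$ and $\|\hat C(\tau)-C\|=O_p(\nu_n)$.*

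### 3.3. Bounds for filtering errors

The function that approximates the index is

$$F(\mathbf x)=\frac{\dfrac{u_1^2}{\gamma_1}+\dfrac{u_2^2}{\gamma_2}+\dfrac{\kappa}{\sigma_0^2}}{\dfrac1{\psi_n}\left(\dfrac{u_1^2}{\gamma_1^2}-\dfrac{2\rho_{12}u_1u_2}{\gamma_1\gamma_2}+\dfrac{u_2^2}{\gamma_2^2}\right)+\dfrac{\kappa}{\sigma_0^4}}.\tag{4}$$

**Proposition 3.2.** *Under (B1) there is a constant $K$ with the following property. If $N$ is symmetric and $d=1/\psi_n+\|N-C\|\le1/K$, then $N$ is positive definite and*

$$|Q_N(\mathbf x)/F(\mathbf x)-1|\le Kd\qquad\text{for all }\mathbf x\ne0.$$

Fix positive sequences $a_n\to\infty$ and $b_n=O(1)$. For $k=1,2$ define

$$S_{1|k}=\{r\in\Omega:\psi_n\zeta_n(\hat{\mathbf x}(r)|k)\le a_n\},\qquad S_{2|k}=\{r\in\Omega:\psi_n\zeta_n(\hat{\mathbf x}(r)|k)\le b_n\}.$$

The next condition says that a lead field vector far from both sources is not too close to their plane.

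**Condition (B3):** One of the following holds. The inequalities are required for all large $n$ and all $\mathbf x\in\Phi$ with $\psi_n\zeta_n(\mathbf x)>a_n$.

- (a) There is $c>0$ such that $\kappa_n(\mathbf x)\ge c\,\zeta_n(\mathbf x)$.
- (b) For each $B$ there is $c_B>0$ such that $\kappa_n(\mathbf x)\ge c_B\zeta_n(\mathbf x)$ when $\zeta_n(\mathbf x)\le B$. For each $L$ there is $B$ such that $\kappa_n(\mathbf x)\ge L$ when $\zeta_n(\mathbf x)>B$. Finally, $n/\psi_n=O_p(h_n)$.

**Theorem 3.1.** *In model (1), assume (B1), (B2), $\psi_n\to\infty$ and $\nu_n\to0$.*

*(i) For $\{k,m\}=\{1,2\}$, uniformly in $r\in S_{2|k}$ and with $\mathbf x=\hat{\mathbf x}(r)$,*

$$\mathrm{SAM}(r)=\frac{\gamma_k\psi_n\{1+O(1/\psi_n)+O_p(\nu_n)\}}{1+\gamma_k^2\{\psi_n\zeta_n(\mathbf x|k)-\delta_n(\mathbf x|km)^2\}/\sigma_0^4}.$$

*(ii) If also $\hat\sigma_0^2=\sigma_0^2+o_p(1)$ and $h_n/\psi_n=o_p(1)$, then $P(S_{2|1}\cup S_{2|2}\subseteq D_n)\to1$.*

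*(iii) If, in addition to the assumptions of (ii), (B3) holds, $\psi_n/(h_na_n)=o_p(1)$ and $1/h_n=O_p(1)$, then*

$$P\big(S_{2|1}\cup S_{2|2}\subseteq D_n\subseteq S_{1|1}\cup S_{1|2}\big)\to1.$$

**Remark 3.1.** Condition (B1) and $\psi_n\to\infty$ describe the standing model of the source paper, including its (A1). Its exponential tail and mixing conditions (A4) and (A5) imply (B2). We do not use its (A2) or its condition $(\log n)^{\kappa_3}/J\to0$, and it states no (A3). Its proof identifies $\hat\sigma_0^2$ with $\sigma_0^2$, whereas we need only consistency. By Proposition 3.1, its estimator, the smallest pre-stimulus sample variance, is consistent when computed from a noise record of length of order $J$ satisfying (B2).

**Remark 3.2.** Theorem 3.1 corrects the printed theorem in three places.

1. *The remainder.* The printed expansion omits $O_p(\nu_n)$. Example 4.1 shows that this term cannot in general be replaced by $o_p(\nu_n)$. The printed remainder does hold in probability when $\psi_n\nu_n=O(1)$. Our proof also gives it deterministically when $C$ replaces $\hat C(\tau)$.

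2. *The lead field condition.* The source paper describes its (A6) in words as saying that $\kappa_n$ and $\zeta_n$ have the same order. Taken relative to the nearer source, this is (B3)(a). Its displayed version bounds *suprema* from below: that of $\kappa_n/\zeta_n$ near each source, and that of $\kappa_n$ where $\zeta_n$ exceeds any given divergent sequence. With infima instead, these displays give the first two clauses of (B3)(b). (If the second clause failed, there would be $n_1<n_2<\cdots$ and vectors with $\zeta_{n_j}>j$ and $\kappa_{n_j}<L$.) The third clause is added. It follows from $1/h_n=O_p(1)$ whenever $|\rho_{12}|$ stays away from 1. Example 4.2 shows that neither the infima nor the third clause can be dropped from (b).

3. *The threshold.* The assumption $1/h_n=O_p(1)$ is not printed. It covers a fixed positive $h_n$ and the choice $h_n\to\infty$ recommended in the source paper. Example 4.2 shows that it cannot be dropped.

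## 4. Counterexamples

Both examples use the following design. Let $n$ be a large multiple of 4 and $J=n^3$, so that $\nu_n=\sqrt{\log(n)/n}$. Let $A>0$ be fixed and $\hat\sigma_0^2=\sigma_0^2=1$. The sources and the noise are independent Gaussian variables, independent over time.

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ equal 2 on three disjoint blocks of $n/4$ sensors, respectively, and 0 elsewhere. Take $\Omega=\{r_1,r_2,r_3\}$. The first column of $l(r_k)$ is $\mathbf x_k$, where $\mathbf x_1,\mathbf x_2,\mathbf x_3$ will be a basis of the span of the $\mathbf e_i$ with bounded entries. The other six columns are nonzero and are orthogonal to one another and to the $\mathbf e_i$. Conditions (A1), (A2), (A4) and (A5) of the source paper then hold.

A scaled lead field vector at $r_k$ has the form $\mathbf x_k\cos\phi+\mathbf v\sin\phi$, where $\|\mathbf v\|^2=n$ and $\mathbf v$ is orthogonal to the $\mathbf e_i$. It follows that $\kappa_n=\zeta_n$ at $r_1$ and $r_2$. At $r_3$, both $\kappa_n$ and $\zeta_n$ are smallest for $\mathbf x_3$.

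**Example 4.1 (the sampling remainder).** Take $\gamma_1=\gamma_2=1$, $\theta=\tau/8$ and

$$\mathbf x_1=\mathbf e_1\cos\theta+\mathbf e_2\sin\theta,\qquad \mathbf x_2=\mathbf e_3,\qquad \mathbf x_3=\mathbf e_1\cos(1/n)+\mathbf e_2\sin(1/n).$$

Then $\psi_n=n$, and $\kappa_n=\zeta_n$ throughout $\Phi$. With $h_n=\sqrt n$, $a_n=n$ and $b_n=2$, all hypotheses of the printed theorem and of Theorem 3.1 hold.

Every entry of $C$ is at most $\tau/2$ or at least $2\tau$ in modulus. Writing $C(\tau)$ for the thresholded $C$, we therefore have $|\hat c_{ij}(\tau)-c_{ij}(\tau)|\le2|\hat c_{ij}-c_{ij}|$. Moreover $\|C(\tau)-C'\|\le n\theta^2$, where $C'=\mathbf e_1\mathbf e_1^T+\mathbf e_3\mathbf e_3^T+I$. Proposition 3.1 now gives

$$\|\hat C(\tau)-C'\|=O_p(n/\sqrt J)=o_p(\nu_n).$$

Let $\kappa'$ denote squared distance to the span of $\mathbf e_1,\mathbf e_3$. Apply Proposition 3.2 with $C'$ in place of $C$. For vectors at $r_3$ we have $u_2=0$ and $u_1^2=1-\kappa'/n$. Since $1/n=o(\nu_n)$, uniformly over these vectors,

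$$Q_{\hat C(\tau)}(\mathbf x)=\frac{n(1+\kappa')}{1+n\kappa'}\{1+o_p(\nu_n)\}.$$

The fraction decreases in $\kappa'$, and the minimum of $n\kappa'$ at $r_3$ is $n^2\sin^2(1/n)\to1$. Hence the maximizer $\hat{\mathbf x}(r_3)$ has $n\kappa'=1+o_p(1)$, and so $\cos^2\phi=1+o_p(1)$. At this vector,

$$n\kappa'-n\kappa=n^2\cos^2\phi\,\{\sin^2(1/n)-\sin^2(1/n-\theta)\}=\{A/4+o_p(1)\}\nu_n.$$

Thus $P(r_3\in S_{2|1})\to1$ and

$$\mathrm{SAM}(r_3)=\frac{n}{1+n\kappa}\big[1-\{A/8+o_p(1)\}\nu_n\big].$$

Because $\nu_n\gg1/\psi_n$, the printed expansion fails. So does the additive error bound in Lemma 6.2 of the source paper.

**Example 4.2 (false selections).** Take $\gamma_1=\gamma_2=1/2$, $a_n=n$ and

$$\mathbf x_1,\mathbf x_2=\mathbf e_1\cos\theta\pm\mathbf e_2\sin\theta,\qquad \mathbf x_3=\sqrt{1-s}\,\mathbf e_2+\sqrt s\,\mathbf e_3,$$

where $\lambda=1+n\sin^2\theta$ tends to infinity and is at most $n/4$. Then $\psi_n\asymp\lambda$, $\kappa_n(\mathbf x_3)=ns$ and $\zeta_n(\mathbf x_3)\ge n-\lambda$. So $r_3\notin S_{1|1}\cup S_{1|2}$ for large $n$.

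We have $C\mathbf e_2=\lambda\mathbf e_2$ and $C\mathbf e_3=\mathbf e_3$. Proposition 3.1 and Lemma A.1 below, with $M=C$, give

$$\mathrm{SAM}(r_3)\ge Q_C(\mathbf x_3)\{1+O_p(\nu_n)\},\qquad Q_C(\mathbf x_3)=\frac{(1-s)/\lambda+s}{(1-s)/\lambda^2+s}.$$

Each row of the table satisfies all printed hypotheses, yet $P(r_3\in D_n)\to1$.

| $\lambda$ | $s$ | $h_n$ | $Q_C(\mathbf x_3)$ | What is missing |
|---|---|---|---|---|
| $n/4$ | $\lambda^{-2}$ | $\sqrt\lambda$ | $\sim\lambda/2$ | The infima in (B3)(b), since $\kappa_n(\mathbf x_3)\to0$ |
| $n^{1/4}$ | $\lambda^{-2}$ | $\sqrt\lambda$ | $\sim\lambda/2$ | Only the third clause of (B3)(b) |
| $n^{1/4}$ | $1/2$ | $\lambda^{-2}$ | $1+\{1+o(1)\}/\lambda$ | Only $1/h_n=O_p(1)$, since (B3)(a) holds |

## 5. Discussion and conclusion

The corrected theorem follows from the single approximation (4). That approximation holds for every nonzero vector, so the estimated orientations and the size of $\Omega$ need no separate treatment. The assumption $\nu_n\to0$ already makes the covariance error small in Frobenius norm, so neither exponential inequalities nor the theory of sparse covariance estimation is needed.

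Condition (B3) is sufficient, but we do not claim that it is necessary. We have not treated the mean error bounds or the unresolved sources in Theorems 3.2 and 3.3 of the source paper.

## Appendix

We use one external result, the covariance inequality of Davydov (1968); see also Hall and Heyde (1980, Corollary A.2). If $U$ and $V$ have finite fourth moments and are measurable with respect to two $\sigma$-algebras with strong mixing coefficient $\alpha$, then

$$|\mathrm{cov}(U,V)|\le K\alpha^{1/2}(EU^4)^{1/4}(EV^4)^{1/4},\tag{5}$$

where $K$ is an absolute constant.

**Lemma A.1.** *Let $M$ be positive definite and $N$ symmetric, with $e=\|M^{-1}(N-M)\|<1$. Then $N$ is positive definite and, for all $\mathbf x\ne0$,*

$$\frac{(1-e)^2}{1+e}\le\frac{Q_N(\mathbf x)}{Q_M(\mathbf x)}\le\frac{(1+e)^2}{1-e}.$$

**Proof:** The symmetric matrix $M^{-1/2}NM^{-1/2}$ is similar to $M^{-1}N$, and $\|M^{-1}N-I\|=e$. Its eigenvalues therefore lie in $[1-e,1+e]$. So $N$ is positive definite, and $\mathbf x^TM^{-1}\mathbf x/\mathbf x^TN^{-1}\mathbf x$ lies in this interval. Since $M^{-1}\mathbf x=(M^{-1}N)N^{-1}\mathbf x$, the ratio $\|M^{-1}\mathbf x\|/\|N^{-1}\mathbf x\|$ lies in it too. Divide the square of the second ratio by the first. ∎

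**Proof of Proposition 3.1:** Put $\tilde C=J^{-1}\sum_j\mathbf Y(t_j)\mathbf Y(t_j)^T$. By (B2), the variables $Y_i(t_j)$ and $Y_i(t_j)Y_{i'}(t_j)$ have bounded fourth moments. Summing (5) over pairs of time instants shows that every entry of $\bar{\mathbf Y}$ and of $\tilde C$ has variance at most $K/J$. Since $E\bar{\mathbf Y}=0$, $E\tilde C=C$ and $\hat C=\tilde C-\bar{\mathbf Y}\bar{\mathbf Y}^T$,

$$E\|\hat C-C\|_F\le n\sqrt{K/J}+nK/J.$$

Markov's inequality gives the first claim. Thresholding moves each of the $n^2$ entries by at most $\tau$, so it adds at most $n\tau=A\nu_n$ to the norm. ∎

**Proof of Proposition 3.2:** Let $\Pi$ be the orthogonal projection onto the source plane, and put

$$M=C-\sigma_0^2\Pi=X\Gamma X^T+\sigma_0^2(I-\Pi).$$

For $\mathbf x=Xu+\mathbf z$ with $u=(u_1,u_2)^T$, multiplication by $M$ verifies that

$$M^{-1}\mathbf x=X(X^TX)^{-1}\Gamma^{-1}u+\frac{\mathbf z}{\sigma_0^2},\qquad\text{where}\quad (X^TX)^{-1}=\frac1{\psi_n}\begin{pmatrix}1&-\rho_{12}\\-\rho_{12}&1\end{pmatrix}.$$

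The inner product of this vector with $\mathbf x$ is the numerator of (4), and its squared norm is the denominator. Thus $Q_M=F$.

The nonzero eigenvalues of $XX^T$ are $n(1\pm\rho_{12})\ge\psi_n/2$. Hence $M$ has eigenvalues at least $\min(\gamma_1,\gamma_2)\psi_n/2$ on the source plane, and it equals $\sigma_0^2I$ on the orthogonal complement. For $\psi_n\ge1$ this gives

$$\|M^{-1}(N-M)\|\le\sigma_0^2\|M^{-1}\Pi\|+\|M^{-1}\|\,\|N-C\|=O(d).$$

Now apply Lemma A.1. ∎

**Proof of Theorem 3.1:** By Propositions 3.1 and 3.2, uniformly in $r\in\Omega$,

$$\mathrm{SAM}(r)=F(\hat{\mathbf x}(r))\{1+O(1/\psi_n)+O_p(\nu_n)\}.\tag{6}$$

It remains to evaluate $F$.

*Parts (i) and (ii).* By symmetry, take $\mathbf x\in\Phi$ with $\psi_n\zeta_n(\mathbf x|1)\le b_n$. By (2), both $u_2$ and $\kappa$ are $O(1/\psi_n)$. Also $(u_1+\rho_{12}u_2)^2=1-\zeta_n(\mathbf x|1)/n$, so $u_1^2=1+O(1/\psi_n)$. Substitution in (4) gives, uniformly,

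$$F(\mathbf x)=\frac{\gamma_1\psi_n\{1+O(1/\psi_n)\}}{1+\gamma_1^2\psi_n\kappa/\sigma_0^4}.$$

Together with (3) and (6), this proves (i). Since $\psi_n\kappa\le b_n$, it also shows that, with probability tending to one, $\mathrm{SAM}(r)\ge\psi_n/K$ throughout $S_{2|1}\cup S_{2|2}$. The threshold $\hat\sigma_0^2(1+h_n)$ is $o_p(\psi_n)$, which proves (ii).

*Part (iii).* Take $\mathbf x\in\Phi$ with $\zeta=\zeta_n(\mathbf x)>a_n/\psi_n$, and suppose by symmetry that $\zeta=\zeta_n(\mathbf x|1)$. By (2), $u_2^2\le\zeta/\psi_n$ and $|u_1|\le1+|u_2|$. Dropping the nonnegative first term of the denominator in (4) gives

$$\frac{F(\mathbf x)}{\sigma_0^2}\le1+K\,\frac{1+\zeta/\psi_n}{\kappa}.$$

Under (B3)(a), the last fraction is at most $(\psi_n/a_n+1/\psi_n)/c=o_p(h_n)$. Under (B3)(b), fix $L$ and take the corresponding $B$. The same bound holds with $c_B$ when $\zeta\le B$. When $\zeta>B$, the fraction is at most $2n/(L\psi_n)$, because $\zeta\le n$ and $\psi_n\le n$. As $n/\psi_n=O_p(h_n)$ and $L$ is arbitrary, the fraction is again $o_p(h_n)$, uniformly in $\mathbf x$.

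By (6), the consistency of $\hat\sigma_0^2$ and $1/h_n=O_p(1)$, uniformly in $r\notin S_{1|1}\cup S_{1|2}$,

$$\mathrm{SAM}(r)/\hat\sigma_0^2\le\{1+o_p(1)\}\{1+o_p(h_n)\}=1+o_p(h_n).$$

With probability tending to one, no such $r$ belongs to $D_n$. Together with (ii), this proves (iii). ∎
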